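\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{#1\text{-}\mathrm{peak}}
\newcommand{\head}[1]{\medskip\textbf{#1}\par\nobreak}
\newcommand{\QED}{\ $\blacksquare$}

\begin{document}

\begin{center}
{\large\textbf{Dimension-Free Anticoncentration Bounds for the $k$-th Largest Local Maximum\\ of a Gaussian Process on Intervals, and Their Failure on the Square}}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Let $X$ be a centered, unit variance Gaussian process on finitely many intervals, with continuous paths and arbitrary correlations. For integers $k,n\ge1$ and $\eps\ge(2k)^{-n}$, the $k$-th largest local maximum of $X$ is shown to fall in any given interval of length $\eps$ with probability at most $(2k)^{C\log(2n)}\eps(1+\Ep[\|X\|_\infty])$, where $C$ is an absolute constant. The exponent has the correct order when $k$ and $n$ are large and $n\le2^{\sqrt k}$. For smooth fields on the square no dimension-free bound exists, even when $k=2$. A consequence for $k$-family-wise error rates in peak detection is discussed.
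\end{abstract}

\head{Introduction}

Let $\T=\bigsqcup_{j=1}^p[0,1]_j$ be a disjoint union of $p$ intervals, and let $f$ be continuous on $\T$. A \emph{peak} of $f$ of height $v$ is a connected component of $\{f=v\}$ having a neighborhood on which $f\le v$. Peaks are thus local maxima, with boundary points allowed and a flat top counted once. Let $\pk{k}(f)$ be the supremum of those $v$ for which $f$ has at least $k$ peaks of height at least $v$, with $\sup\emptyset=-\infty$.

THEOREM 1. \textit{Let $X$ be a centered Gaussian process on $\T$ with continuous paths and $\Ep[X(t)^2]=1$ for all $t$. Then, for all integers $k,n\ge1$ and all $\eps\ge(2k)^{-n}$,}
\[
\sup_{y\in\R}\Pr(\pk{k}(X)\in[y,y+\eps])\le(2k)^{C\log(2n)}\,\eps\,(1+\Ep[\|X\|_\infty]),
\]
\textit{where $C$ is an absolute constant.}

The bound is dimension-free: it depends on the process only through $\Ep[\|X\|_\infty]$, and not on $p$ or on any measure of smoothness or nondegeneracy. For fixed $k$ it is linear in $\eps$ up to a power of $\log(1/\eps)$. For each $\eta\in(0,1)$ it also gives a bound $(2k)^{C_\eta}\eps^{1-\eta}(1+\Ep[\|X\|_\infty])$ for all $k$ and $\eps$. The next two theorems show that the growing exponent of $k$ is necessary, and that the index set cannot be made two-dimensional.

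THEOREM 2. \textit{There are absolute constants $c,C>0$ such that the following hold for every $k\ge C$. In each part, $X$ can be taken as in Theorem 1, with $C^\infty$ paths and $\Ep[\|X\|_\infty]\le2$.}

(a) \textit{If $C\le n\le2^{\sqrt k}$ and $\eps=(2k)^{-n}$, then some $X$ has $\Pr(\pk{k}(X)\in[0,\eps])\ge(2k)^{c\log(2n)}\eps$.}

(b) \textit{For some $\eps>0$, some $X$ has $\Pr(\pk{k}(X)\in[0,\eps])\ge e^{ck}\eps$.}

THEOREM 3. \textit{Define peaks on $[0,1]^2$ in the same way. For every $y\ge0$ there are $c_y,C_y>0$ with the following property. For every $\eps\in(0,1]$, some centered, unit variance Gaussian field $X$ on $[0,1]^2$ with $C^\infty$ paths and $\Ep[\|X\|_\infty]\le C_y$ has $\pk{2}(X)\in[y,y+\eps]$ with probability at least $c_y$.}

Earlier work and the main new argument are described first. The proofs and an application to multiple testing follow.

For $k=1$, $\pk{k}(X)$ is the supremum of $X$. Its anticoncentration was studied by \citet{N03}, and dimension-free bounds are due to \citet{CCK14,CCK15}. \citet{K21} proved the bound $2\eps k(1+\Ep[\|X\|_\infty])$ for the $k$-th largest coordinate of a Gaussian vector, which is the case in which $X$ is constant on each interval. \citet{D25} and \citet{Q26} give bounds of order $\eps k\sqrt{\log p}$ for vectors with arbitrary means. The first open problem listed by \citet{K21} asks for the anticoncentration properties of the $k$-th largest local maximum of a smooth Gaussian process on $\T$. Theorems 1 and 2 address that problem. No dimension-free bound seems to have been known for it when $k\ge2$.

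Local maxima differ from coordinates in an essential way. The argument of \citet{K21} raises one coordinate along its regression direction, and uses the fact that its rank can only improve. For a process, the same move can bend a monotone stretch of the path and create any number of higher peaks. Theorem 2(b) shows that the bound for coordinates is in fact false for peaks.

Two other routes give bounds that are not dimension-free. The Rice formula bounds the probability in Theorem 1 by the expected number of local maxima with height in $[y,y+\eps]$; see \citet{AW09} and \citet{CS15}. That number can be arbitrarily large while $\Ep[\|X\|_\infty]$ stays bounded. Alternatively, after discretization the event $\{\pk{k}(X)>y\}$ is a union of polyhedra. The bounds of \citet{BBC18} and \citet{PT21} for min-max statistics grow with the number of these polyhedra.

The main idea here is to move $X$ through a family of copies $f_\theta$, and to bound deterministically how often a peak can sit at level $y$. One-parameter families of this kind were used by \citet{Ka11} to bound Gaussian surface area. With probability bounded below, the motion lifts the peak above $y$ and leaves a turning point near it for some time. This cannot happen often, since only $k-1$ peaks are allowed above the level.

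The survival time depends on the pseudometric $d(s,t)=\Ep[(X(s)-X(t))^2]^{1/2}$. If the stretch around the peak on which the path is within $h$ of $y$ has $d$-radius $\rho$, then the turning point survives for a time of order $h/\rho$. When $\rho\lesssim\sqrt h$, this passes from scale $h$ to scale $\sqrt h$ at the price of a factor $Ck$. About $\log_2n$ such steps are needed, each in a new independent direction. When $\rho$ is larger, two well separated points of the path are both close to $y$. This coincidence has codimension two, and it is handled by a two-parameter motion.

From now on $c,C$ denote positive absolute constants whose values may change. Fix $k,n,y,\eps$ as in Theorem 1, and let $E$ be the set of continuous $f$ with $\pk{k}(f)\in[y,y+\eps]$. Only the following properties of $E$ are used.

LEMMA 1. \textit{The set $E$ is Borel, and every $f\in E$ satisfies the following.}

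(a) \textit{$f$ has a peak with height in $[y-\eps,y+\eps]$.}

(b) \textit{Any finite set of points at which $f>y+\eps$ splits into at most $2k$ blocks of consecutive points, each block lying in one interval of $\T$, such that $f$ is weakly monotone along each block.}

\head{Proof of Lemma 1}

Call two points separated if they lie in different intervals, or if $f$ is smaller at some point between them than at either. Points of distinct peaks are separated. Conversely, given pairwise separated points, cut $\T$ at one such lower point between each neighboring pair in the same interval. On each piece containing a given point, $f$ attains its maximum on a peak, and these peaks are distinct. Hence $\pk{k}(f)>v$ if and only if $f>v$ at $k$ pairwise separated points. This is an open condition on $f$, so $E$ is Borel.

If $f\in E$, then at least $k$ peaks are higher than $y-\eps$ and at most $k-1$ are higher than $y+\eps$. This gives (a). For (b), list the values of $f$ at the given points in order, one list for each interval. The local maxima of these lists, with ends allowed and ties counted once, are pairwise separated. There are therefore at most $k-1$ of them, and each accounts for at most two monotone blocks.\QED

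\head{Construction of the auxiliary random set}

Put $r_0=4+\log_2n$ and $\tau=c_1/(r_0^2(1+|y|))$, where $c_1\le1$ is a small absolute constant chosen below. Until the proof of Theorem 1, assume $\eps\le\tau$. Let $H=\{\eps,2\eps,4\eps,\dots\}\cap(0,\tau]$.

\emph{Labels.} Let $f\in E$, and take a point $t$ in a peak given by Lemma 1(a). For $h\in H$, let $I(h)$ be the component of $\{|f-y|\le3h\}$ containing $t$, and let $\rho(h)=\max_{s\in I(h)}d(s,t)\le2$. Let $\Delta$ be the largest element of $H$ such that
\[
\rho(h)^2\le4h/\Delta\quad\text{for all }h\in H.
\]
The element $\eps$ has this property, so $\Delta$ exists. If $\Delta>\tau/2$, put $h_*=\Delta$. Otherwise choose $h_*\in H$ with $\rho(h_*)^2>2h_*/\Delta$; since $\rho\le2$, this forces $h_*\le\Delta$. The pair $(\Delta,h_*)$ is the \emph{label}. It is called \emph{steep} in the first case and \emph{flat} in the second.

\emph{Scales.} The label determines elements $\eps=h_0<\dots<h_m$ of $H$, as follows. Write scales as $\Delta2^{-e}$. Starting from $\eps$, replace $e$ by $\lfloor e/2\rfloor$ until $2^e\le4k$. Then insert $h_*$ if it is smaller than the last scale. Since $\Delta/\eps\le(2k)^n$, this gives $m\le r_0-2$. With $j_*=\max\{j:h_j\le h_*\}$,
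\begin{equation}\label{scales}
\frac{\Delta}{4k}\le h_m\le\Delta,\qquad h_{j_*}\ge\frac{h_*}{4k},\qquad
h_{j-1}\le\frac\Delta4\ \text{ and }\ h_j^2\le2h_{j-1}\Delta\quad(1\le j\le m).
\end{equation}

\emph{Marked points.} For $1\le j\le m$, write $[a_j,b_j]=I(h_{j-1})$ and $t_j=t$. At an end of this interval which is not an endpoint of $\T$, $|f-y|=3h_{j-1}$. Since $t$ lies in a peak, $s_j\in[a_j,b_j]$ can be chosen so that one of the following holds.
\begin{itemize}
\item[(i)] $[a_j,b_j]$ contains an endpoint of $\T$, and $s_j=t_j$.
\item[(ii)] $f(a_j)$ and $f(b_j)$ are both less than $f(t_j)-h_{j-1}$, and $s_j=t_j$.
\item[(iii)] One end $e\in\{a_j,b_j\}$ has $f(e)>f(t_j)+h_{j-1}$, and $s_j$ lies between $e$ and $t_j$ with $f(s_j)<f(t_j)$.
\end{itemize}
Put $W_j=\{a_j,b_j,s_j,t_j\}$. By \eqref{scales} and the definition of $\Delta$,
\begin{equation}\label{marks}
|f-y|<4h_{j-1}\text{ on }[a_j,b_j],\qquad d(s,t_j)\le\min\{1,3h_{j-1}/h_j\}\text{ for }s\in W_j.
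\end{equation}

For a flat label, put $\ell=\frac14\sqrt{h_*/\Delta}$. In each interval of $\T$, start at $0$ and repeatedly cut at the first point at $d$-distance $\ell$ from the previous cut. There are finitely many cuts. A closed interval between consecutive cuts is a \emph{cell}. An interval containing no cell has $d$-diameter at most $3\ell$, so $I(h_*)$ contains a cell $[t_{m+1},s_{m+1}]$. With $W_{m+1}=\{t_{m+1},s_{m+1}\}$,
\begin{equation}\label{cell}
|f-y|<4h_*\text{ on }W_{m+1},\qquad d(t_{m+1},s_{m+1})=\ell.
\end{equation}

For a given label and given marked points, conditions (i)--(iii), \eqref{marks} and \eqref{cell} are open in $f$. Since $C(\T)$ is separable, a label and marked points satisfying them can be assigned to each $f\in E$ by a Borel map with countably many values. Fix such a map and one label. Let $E_0$ be the set of $f\in E$ receiving that label.

\emph{The motion.} Let $r=m$ for a steep label and $r=m+2$ for a flat one. Let $L\ge1$ be the constant in Lemma 2 below, and let $\kappa=1/(1000L)$. Let $\Theta\subset\R^r$ be the box $\prod_{j\le m}[0,\kappa h_j]$, multiplied by $[0,\tau]^2$ in the flat case.

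For $\theta\in\Theta$, put $e(\theta)=(\sqrt{1-|\theta|^2},\theta)\in\R^{r+1}$. Let $R_\theta$ be the rotation in the plane of $e(0)$ and $e(\theta)$ which takes the first to the second. With $\mathbf X=(X_0,\dots,X_r)$ independent copies of $X$, and $\mathbf e_0,\dots,\mathbf e_r$ the standard basis, define
\[
f_\theta=\langle e(\theta),\mathbf X\rangle,\qquad Z_i^\theta=\langle R_\theta\mathbf e_i,\mathbf X\rangle\quad(1\le i\le r).
\]
For each $\theta$, these are $r+1$ independent copies of $X$.

Call $\theta$ \emph{good} if $f_\theta\in E_0$ and the $Z_i=Z_i^\theta$ satisfy the following at the marked points of $f_\theta$. For every marked set $W_j$, every $s\in W_j$ and every $i$,
\begin{gather}
|Z_i(s)|\le L(1+|i-j|),\qquad|Z_i(s)-Z_i(t_j)|\le L(1+|i-j|)\,d(s,t_j),\label{bdd}\\
Z_j(s)\ge1,\qquad Z_j(t_j)-Z_j(s_j)\ge d(t_j,s_j).\label{rise}
\end{gather}
In the flat case, it is also required that
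\begin{equation}\label{second}
Z_{m+2}(t_{m+1})\le0,\qquad Z_{m+2}(t_{m+1})-Z_{m+2}(s_{m+1})\ge\ell.
\end{equation}
The auxiliary random set is the set $G$ of good $\theta$.

Let $\theta$ be good, let $\theta'\in\Theta$, and put $v=\theta'-\theta$. Then $f_{\theta'}=\alpha f_\theta+\sum_i\beta_iZ_i$, where $\alpha=\langle e(\theta'),e(\theta)\rangle$ and $\beta_i=\langle e(\theta')-e(\theta),R_\theta\mathbf e_i\rangle$. Here $|\theta|,|v|\le3\tau$ and $\|R_\theta-\mathrm{Id}\|\le2|\theta|$. It follows that $1-|v|^2\le\alpha\le1$ and $|\beta_i-v_i|\le9\tau|v|$. By \eqref{bdd}, $c_1$ can therefore be chosen so that $\alpha\ge1/2$ and, for all $s\in W_j$,
\begin{align}
f_{\theta'}(s)-y&=\alpha(f_\theta(s)-y)+\textstyle\sum_iv_iZ_i(s)+\mathrm{err}_1,\label{one}\\
f_{\theta'}(s)-f_{\theta'}(t_j)&=\alpha(f_\theta(s)-f_\theta(t_j))+\textstyle\sum_iv_i(Z_i(s)-Z_i(t_j))+\mathrm{err}_2,\label{two}
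\end{align}
with $|\mathrm{err}_1|\le\kappa|v|$ and $|\mathrm{err}_2|\le\kappa|v|\,d(s,t_j)$.

Lemma 2 bounds the expected size of $G$ from below. Lemmas 3 and 4 bound its size from above, for every realization of $\mathbf X$.

LEMMA 2. \textit{For a suitable absolute constant $L$, every $\theta\in\Theta$ has $\Pr(\theta\in G)\ge c^r\,\Pr(X\in E_0)$.}

LEMMA 3. \textit{Let $0\le j\le m$, and fix $\theta_i$ for all $i>j$. The fraction of $(\theta_1,\dots,\theta_j)$ for which $\theta$ is good is at most $(Ck)^j\eps/h_j$.}

LEMMA 4. \textit{The fraction of $\Theta$ occupied by $G$ is at most $(Ck)^{r_0}\eps/\tau$.}

\head{Proof of Lemma 2}

Condition on $f_\theta\in E_0$. The marked points are then fixed, and the $Z_i$ are independent copies of $X$. It suffices to show that the conditions on each $Z_i$ hold with probability at least $c$.

For $s\in W_j$, write $Z_j(s)=(1-d(s,t_j)^2/2)Z_j(t_j)+V(s)$. The residual $V$ is independent of $Z_j(t_j)$. Since $d(s,t_j)\le1$, the standard deviation of $V(s)$ lies between $\frac{\sqrt3}2d(s,t_j)$ and $d(s,t_j)$. Thus $V(s_j)\le-\sqrt3\,d(s_j,t_j)$ with probability at least $0.022$. Also $|V|\le3$ on $W_j$, except with probability at most $0.009$. If both events hold and $Z_j(t_j)\in[8,9]$, then \eqref{rise} holds. For $Z_{m+2}$, the same argument with $Z_{m+2}(t_{m+1})\in[-1,0]$ gives \eqref{second}.

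Finally, for a given $i$, \eqref{bdd} fails with probability at most $C\sum_{u\ge1}e^{-L^2u^2/2}$. For large $L$, this is less than half of the constant just obtained.\QED

\head{Proof of Lemma 3}

The case $j=0$ is trivial. Let $j\ge1$ and $h=h_{j-1}$. Consider good points $\theta^1,\dots,\theta^M$ with the prescribed coordinates above $j$, whose $j$-th coordinates increase in steps of at least $10h$. Their lower coordinates are arbitrary. It suffices to show $M\le7k$. Indeed, the values of $\theta_j$ which occur at good points are then covered by $7k$ intervals of length $20h$. These fill a fraction at most $Ckh_{j-1}/h_j$ of $[0,\kappa h_j]$, and the lemma follows by induction.

Let $\theta,\theta'$ be two of these points, and let $\sigma=\theta'_j-\theta_j$. Since the scales at least double,
\[
\textstyle\sum_{i<j}|v_i|\,L(1+j-i)\le6\kappa Lh.
\]
For $s$ in the set $W_j$ of $\theta$, the terms of \eqref{one} with $i<j$ and the error therefore total at most $|\sigma|/100$. In \eqref{two} they total at most $|\sigma|\,d(s,t_j)/100$. By \eqref{marks} and \eqref{rise},
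\begin{equation}\label{away}
\mathrm{sign}(\sigma)\,(f_{\theta'}(s)-y)\ge0.99|\sigma|-4h>4h.
\end{equation}
By \eqref{marks} again, neither end of the interval $[a_j,b_j]$ of $\theta$ lies in the corresponding interval of $\theta'$. The roles of $\theta$ and $\theta'$ can be exchanged, so the $M$ intervals are pairwise disjoint.

Now take $\theta'=\theta^M$, and let $\theta$ be an earlier point. By \eqref{away}, $f_{\theta'}>y+\eps$ on its set $W_j$. The terms of \eqref{two} after the first are at most $2L\sigma\,d(s,t_j)\le6\kappa Lh<h/2$ in absolute value. In cases (ii) and (iii), the stated order between the ends and $t_j$ therefore persists in $f_{\theta'}$. In case (iii), \eqref{rise} and \eqref{two} also give $f_{\theta'}(s_j)<f_{\theta'}(t_j)$. In both cases $f_{\theta'}$ is not monotone along $W_j$.

Apply Lemma 1(b) to $f_{\theta'}$ and the union of the $M-1$ sets $W_j$. Each set of type (ii) or (iii) straddles two blocks, so there are at most $2k$ of them. The blocks meet at most $2k$ intervals of $\T$, so there are at most $4k$ sets of type (i). Hence $M\le6k+1$.\QED

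\head{Proof of Lemma 4}

For a steep label, $h_m\ge\tau/(8k)$, and Lemma 3 with $j=m$ gives the result. Suppose the label is flat. Let $G'$ be the projection of $G$ on the coordinates $z=(z_1,z_2)=(\theta_{m+1},\theta_{m+2})$. For $z\in G'$, define
\[
D(z)=\sup\{z_1'-z_1:\ z'\in G',\ |z_2'-z_2|\le\kappa(z_1'-z_1)/6\}.
\]
The sets $\{z\in G':D(z)>a\}$ are projections of Borel sets, and so are Lebesgue measurable.

For fixed $z_2$, the points with $D(z)\le200\Delta$ lie in an interval of length $200\Delta$. By Lemma 3 and \eqref{scales}, they contribute a fraction at most
\begin{equation}\label{shallow}
\frac{200\Delta}\tau\,(Ck)^m\frac\eps{h_m}\le(Ck)^{m+1}\frac\eps\tau .
\end{equation}

The other points are put into groups. For $D=2^i\cdot200\Delta<\tau$ with $i\ge0$, consider the points with $D<D(z)\le2D$ whose second coordinate lies in a given interval of length $\kappa D/6$. By the definition of $D(z)$, their first coordinates differ by at most $2D$. Split them into four groups, within which first coordinates differ by at most $D/2$. For each $D$ this gives at most $C\tau/D$ groups. For each nonempty group, the definition of $D(z)$ at one member provides a good $\theta'$ such that every member satisfies
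\[
D/2\le\theta'_{m+1}-z_1\le3D,\qquad|\theta'_{m+2}-z_2|\le\kappa D/2.
\]

\emph{Each group uses at most $Ck/\ell$ cells.} Let $\theta$ be a good point projecting into the group, and let $\sigma=\theta'_{m+1}-\theta_{m+1}\ge100\Delta$. Apply \eqref{one} and \eqref{two} to the cell of $\theta$. The terms with $i\ne m+1$ and the errors total at most $\sigma/100$ and $\sigma\ell/100$, respectively. Also $h_*=16\ell^2\Delta\le\sigma\ell/25$. By \eqref{cell}, \eqref{bdd} and \eqref{rise},
\[
\eps<f_{\theta'}-y\le6LD\text{ on }W_{m+1},\qquad
f_{\theta'}(t_{m+1})-f_{\theta'}(s_{m+1})\ge0.99\sigma\ell-8h_*\ge\ell D/4 .
\]
Apply Lemma 1(b) to $f_{\theta'}$ and the ends of all cells used by the group. Distinct cells have disjoint interiors. At most $2k$ of them straddle two blocks, and each block contains at most $24L/\ell$ of them. This proves the claim.

\emph{Each cell accounts for a small area.} Fix $\theta_i$ for $j_*<i\le m$. Take two good points with these coordinates and the same cell $[t,s]$. Let $w=(w_1,w_2)$ be the difference of their projections, and let $Z,Z'$ be the processes $Z_{m+1},Z_{m+2}$ of the first point. By \eqref{cell}, \eqref{one} and \eqref{two},
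\begin{align*}
|w_1Z(t)+w_2Z'(t)|&\le Crh_*+\kappa|w|,\\
\Big|w_1\frac{Z(t)-Z(s)}\ell+w_2\frac{Z'(t)-Z'(s)}\ell\Big|&\le Crh_*/\ell+\kappa|w|.
\end{align*}
By \eqref{bdd}--\eqref{second}, the coefficient matrix has entries bounded by $2L$ and determinant at least $1$. Its inverse has norm at most $4L$, so $|w|\le Crh_*/\ell$. If $w_2=0$, the first inequality gives $|w_1|\le Crh_*$. The projections of these good points therefore cover an area at most $Cr^2h_*^2/\ell$.

For the fixed coordinates, all groups together cover an area at most
\[
\sum_D\frac{C\tau}D\cdot\frac{Ck}\ell\cdot\frac{Cr^2h_*^2}\ell\le Ckr^2\tau h_*,
\]
because $h_*/\ell^2=16\Delta$. By Lemma 3 with $j=j_*$ and by \eqref{scales}, they contribute a fraction at most
\[
\frac{Ckr^2h_*}\tau\,(Ck)^{j_*}\frac\eps{h_{j_*}}\le(Ck)^{m+2}\frac\eps\tau .
\]
Adding \eqref{shallow} proves the lemma.\QED

\head{Proof of Theorem 1}

Assume $\eps\le1$, since otherwise the claim is trivial. Put $A=1+\Ep[\|X\|_\infty]$. Every $f\in E$ has $\|f\|_\infty\ge|y|-1$, so Markov's inequality gives $\Pr(X\in E)\le CA/(1+|y|)$. If $\eps>\tau$, this is at most $Cr_0^2A\eps$, which suffices.

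Let $\eps\le\tau$, and fix a label. Since $\|f_\theta\|_\infty\le\|X_0\|_\infty+\tau\sum_{i\ge1}\|X_i\|_\infty$ on $\Theta$, Markov's inequality also shows that $G$ is empty outside an event of probability $CA/(1+|y|)$. By Lemmas 2 and 4 and Fubini's theorem,
\[
c^r\,\Pr(X\in E_0)\le(Ck)^{r_0}\,\frac\eps\tau\cdot\frac{CA}{1+|y|}.
\]
Hence $\Pr(X\in E_0)\le(Ck)^{r_0}\eps A$. There are at most $(1+n\log_2(2k))^2$ labels, and summing over them gives the theorem.\QED

\head{Proof of Theorem 2}

The construction uses the square-difference-free sets of \citet{R84}. Such sets are applied to point-line configurations by \citet{H26}, and iteration of a small point-line configuration appears in \citet{LZ25}.

Let $J=5^\nu$, with $\nu$ larger than an absolute constant. Let $S$ be the set of residues modulo $J^2$ whose base $5$ digits in positions $0,2,\dots,2\nu-2$ lie in $\{0,2\}$. Its density is $(2/5)^\nu$. No two elements of $S$ differ by $e^2$ with $0<|e|<J$. To see this, let $5^a$ be the largest power of $5$ dividing $e$. The two elements would agree below position $2a$, and their digits in that position would differ by $\pm1$ modulo $5$.

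The process is $X=\langle\xi,u\rangle$, where $\xi\sim\mathsf N(0,I_3)$ and $u$ is a path on the unit sphere made of finitely many great circle arcs. Thus $\Ep[\|X\|_\infty]\le\Ep|\xi|\le2$. A strictly increasing time change which is flat at the vertices makes the paths $C^\infty$ without changing the heights of their peaks.

\emph{Sites.} Fix $m\ge1$, and put
\[
\lambda_0=\eta_0=J^{-10},\qquad\omega_l=\frac{\lambda_l^2}{2J^2},\qquad\lambda_{l+1}=\lambda_l^4,\qquad\eta_{l+1}=\frac{\eta_l\omega_l}{300}.
\]
Then $\lambda_l\le\eta_l$ for all $l$. A \emph{site} of level $l$ consists of an orthonormal frame $(e_0,e_1,e_2)$ and the arc of directions $(1,t,0)$, $0\le t\le\lambda_l$, in that frame. Start from one site of level $0$. The subscript $l$ is dropped when the level is clear.

Each site is replaced by the path of directions $(1,t,g(t))$, where $g$ is piecewise linear, $g(0)=g(\lambda)=0$ and $|g'|\le\eta$. For $x=(a,b,1)$, put $F(t)=a+bt+g(t)$. The inner product of $x$ with the unit tangent of the new path equals, up to a factor $1+O(\eta)$,
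\begin{equation}\label{deriv}
b+g'(t)-F(t)\mu(t),\qquad\text{where }\mu=\frac{t+gg'}{1+t^2+g^2}.
\end{equation}

At levels $l<m$, $g$ has period $\ell=\lambda/J$, and its periods are called teeth $i=0,\dots,J-1$. On the first half of a tooth, $g$ rises linearly. Next comes the \emph{tip}, made of segments $(i,q)$ of length $2\lambda^4$ and slope $-b_q$, where $b_q=\eta e^{-q\omega}$ and $q$ runs from $\lfloor1/\omega\rfloor$ down to $1$. Then $g$ falls with slope $-\eta$. The rising slope is the one which makes $g$ periodic. The tip has length $O(\ell J^{-7})$.

Whenever $q-i^2-i\in S$ modulo $J^2$, an initial part of segment $(i,q)$ becomes a site of level $l+1$. Its frame consists of its starting point, its unit tangent there, and its unit normal on the side of $e_2$. Each site has at least $J(2/5)^\nu/(2\omega)$ such children. The sum of $\eta_l$ over the sites of level $l$ therefore grows by a factor at least $2^\nu/600\ge J^{1/3}$ at each level.

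At level $m$, take $g(t)=\eta\min\{t,\lambda-t\}$, and let $\eps\le\lambda_m$. The \emph{target} of such a site is the set of directions of $x=(a,b,1)$ with $|b|\le\eta/2$ and $F(\lambda/2)\in[0,\eps]$. It has spherical measure at least $c\eta_m\eps$. By \eqref{deriv}, if $\xi$ points into the target and $|\xi|\le1$, then $X$ has a peak at $t=\lambda/2$ with height in $[0,\eps]$.

Each replacement moves tangents and normals by at most $3\eta_l$. For a site of level $l$, the tangents of the final path over it are therefore within $6\eta_l$ of its $e_1$. Likewise, the targets descending from it are within $6\eta_l$ of its $e_2$.

\emph{Few peaks on a target.} Fix a site of level $l<m$ and a child on segment $(j,q)$. Let $x=(a,b_q,1)$ be normal to that segment, so that $F$ vanishes on it. On the tip of tooth $i$,
\[
F=b_q\ell(i-j)+O(\eta\ell J^{-7}),\qquad\mu=(i+\tfrac12)\ell+O(\ell J^{-7}).
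\]
Put $w_i=(2i+1)(i-j)$. Since $\omega=\ell^2/2$, on segment $(i,q')$ the expression \eqref{deriv} equals
\[
b_q\big(e^{-w_i\omega}-e^{-(q'-q)\omega}\big)+O(\eta\omega/J).
\]
Suppose $q'\ne q+w_i$. The inner product of $x/|x|$ with any tangent of that segment then has the sign of $q'-q-w_i$, and its absolute value is at least $\eta\omega/20>12\eta_{l+1}$. This sign persists when $x/|x|$ is replaced by a point of any target descending from the child, and the segment is replaced by the final path over it.

In the exceptional case $q'=q+w_i$,
\[
(q'-i^2-i)-(q-j^2-j)=(i-j)^2 .
\]
By the choice of $S$, the exceptional segment carries no site unless it is $(j,q)$ itself.

Now let $\xi$ point into a target. At each level, $X$ is strictly monotone over every sibling of the target's ancestor. It is thus strictly monotone over all other sites of level $m$, so distinct targets are disjoint. On a short great circle arc, $X$ has at most two monotone pieces. Apart from the ancestor, each tooth therefore contributes at most eight monotone pieces, and $X$ has at most $13Jm$ peaks in all.

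\emph{Conclusion.} The event that $\xi$ points into a target and $1/2\le|\xi|\le1$ has probability at least $c\eps J^{m/3-10}$. For some $j\le13Jm$, a fraction at least $1/(13Jm)$ of this event has $\pk{j}(X)\in[0,\eps]$. Given $k\ge13Jm$, add $k-j$ intervals on which $X$ equals $\langle\xi,e_2\rangle$, with $e_2$ from the site of level $0$. On the event, these are peaks higher than $\eps$. Therefore
\[
\Pr(\pk{k}(X)\in[0,\eps])\ge c\,\eps\,J^{m/3-11}/m
\qquad\text{if }k\ge13Jm\text{ and }\eps\le J^{-10\cdot4^m}.
\]
For (a), take $J\in(k^{1/3}/5,k^{1/3}]$ and $m=\lfloor\log_4(n/10)\rfloor\le\sqrt k$. For (b), take $J$ constant and $m=\lfloor k/(13J)\rfloor$.\QED

\head{Proof of Theorem 3}

By a theorem of \citet{Ni27}, there is a set $N\subset[0,1]^2$ of measure one such that each point of $N$ lies on a line meeting $N$ nowhere else. Take a compact subset of $N$ of measure at least $1/2$. Let $K$ be its image on the unit sphere under $(a,b)\mapsto(a,b,1)/|(a,b,1)|$. Then each $x\in K$ lies on a great circle meeting $K$ only at $x$.

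Put $\eps'=\eps/8$. For $x\in K$, choose an orthonormal frame with $e_1$ normal to that circle, $\langle x,e_0\rangle=\eps'/2$ and $\langle x,e_2\rangle>0$. By compactness, there is $\eta\in(0,\eps']$ such that $|\langle z,e_1\rangle|>3\eta$ for all $z\in K$ with $\langle z,e_0\rangle\ge\eps'$. The \emph{tent} of $x$ consists of two great circle arcs of length $\eta$. The first arrives at $e_0$ in direction $e_1+\eta e_2$, and the second leaves in direction $e_1-\eta e_2$.

The points of the tent are within $\eta$ of $e_0$, and its tangents are within $3\eta$ of $e_1$. So for $z\in K$, every interior local maximum of $\langle z,\cdot\rangle$ along the tent has value at most $2\eps'$. For $z$ in a neighborhood of $x$, the apex $e_0$ is a strict local maximum with positive value. Keep finitely many tents whose neighborhoods cover $K$.

Let $\xi\in\R^3$, $Z\in\R^M$ and $W,W'\in\R$ be independent and standard Gaussian. Put $\delta=(y+\eps/2)/\sqrt{2\log M}$, with $M$ large. In $(0,1)$, choose one closed \emph{core} interval for each pair of a tent and an index $i\le M$, and flank each core by two closed \emph{margins}. These triples of intervals are taken to be disjoint. Define
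\[
Y(t)=\sqrt{1-\delta^2}\,\langle\xi,u(t)\rangle+\delta\langle Z,w(t)\rangle ,
\]
where $u$ and $w$ are smooth paths of unit vectors, and $w$ has at most two nonzero coordinates at a time. On each core, $u$ traverses the tent and $w$ is the $i$-th basis vector. On the margins both are constant. Let $D:[0,1]\to[0,1]$ be smooth, equal to $0$ on the cores, strictly monotone on the margins, and equal to $1$ elsewhere. Fix a smooth $\chi$ with $\chi=0$ on $[0,1/2]$ and $\chi(1)=\pi/2$. Put
\begin{align*}
\beta(s,t)&=s^2(1+t/4)+\tfrac12\big(D(t)-\tfrac12\big)s(1-s)+\tfrac18D(t)(1-s),\\
X(s,t)&=\cos\beta(s,t)\,\big(Y(t)\cos\chi(s)+W'\sin\chi(s)\big)+W\sin\beta(s,t).
\end{align*}
This field is smooth and centered, has unit variance, and satisfies $\Ep[\|X\|_\infty]\le C(1+y)$.

Consider the event on which $\xi/|\xi|\in K$, $|\xi|\le1$, $|W'|\le1$, $W\ge C(1+y)$, and
\[
\delta\max_iZ_i\in[y+\eps/4,\,y+3\eps/4],\qquad\delta\max_i|Z_i|\le y+1 .
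\]
For large $M$, its probability is at least a constant $c_y>0$. Direct computation gives
\[
-\tfrac1{16}\le\beta\le\tfrac54,\qquad\partial_s^2\beta\ge\tfrac32,\qquad\partial_s\beta(0,t)=\tfrac38D(t)-\tfrac14 .
\]
For large $C$, on this event $X$ is strictly increasing in $\beta$, and $\partial_sX>0$ for $s\ge1/2$. Since $\beta$ is strictly convex in $s$, there is no local maximum with $0<s<1$. On the edge $s=1$, the only local maximum is $(1,1)$, and its height exceeds $y+1$.

It remains to examine the edge $s=0$. Where $D=1$, $X$ increases with $s$. On a margin, $X$ increases away from the core. Inside a core, $X=Y$ and $\partial_sX<0$, so the local maxima there are those of $Y$. All of them have height at most $\delta\max_iZ_i+2\eps'$, and one strict local maximum has height at least $\delta\max_iZ_i$. Hence $\pk{2}(X)\in[y,y+\eps]$.\QED

The boundary of the square plays no role. If $Y$ and $D$ are made periodic, the term $t/4$ is replaced by $\sin^2(\pi t)/4$, and $s$ is replaced by $\sin^2(\pi s)$, then the same proof gives a field on the torus.

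\head{Discussion of applications of Theorem 1 to multiple testing of peaks}

In peak detection, the objects tested are the local maxima of an observed curve; see \citet{SGA11}. Suppose that $\mu+X$ is observed on $\T$, where $\mu$ is an unknown continuous signal and $X$ is as in Theorem 1. Every peak higher than a critical value $\hat c$ is reported. A reported peak is false if $\mu$ vanishes on a neighborhood of it. Let $k$-\textsf{FWER} be the probability of reporting at least $k$ false peaks.

A false peak is also a peak of $X$, so $k\text{-}\mathsf{FWER}\le\Pr(\pk{k}(X)>\hat c)$. Let $q$ be the $1-\alpha$ quantile of $\pk{k}(X)$, assumed finite. Suppose that $\hat c$, which may depend on the data, satisfies $\Pr(\hat c<q-\gamma)\le\delta$ for some $\gamma\ge(2k)^{-n}$. Theorem 1 then gives
\[
k\text{-}\mathsf{FWER}\le\alpha+\delta+(2k)^{C\log(2n)}\,\gamma\,(1+\Ep[\|X\|_\infty]).
\]
Peaks and troughs can be treated together by placing $-X$ on a second copy of $\T$. No bound of this kind is available for images without further assumptions. By Theorem 3, an arbitrarily small error in the critical value can change $2$-\textsf{FWER} by a fixed amount, even with $\Ep[\|X\|_\infty]$ bounded.

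If the goal is only a confidence band which fails on fewer than $k$ of the $p$ intervals, an easier statistic suffices, namely the $k$-th largest of the $p$ interval maxima. Following the thinning argument of \citet{Q26}, keep each interval independently with probability $1/k$. If that statistic lies in $[y,y+\eps]$, then with conditional probability at least $1/(ek)$ so does the maximum over the kept intervals. The supremum of a centered, unit variance, continuous Gaussian process lies in such an interval with probability at most $C\eps(1+\Ep[\|X\|_\infty])$ \citep{CCK14}. This gives the bound $Ck\eps(1+\Ep[\|X\|_\infty])$. The larger dependence on $k$ in Theorems 1 and 2 thus comes from counting several peaks in one interval.

\head{Additional remarks}

Three questions are left open. First, Theorem 2(a) matches Theorem 1 only for $n\le2^{\sqrt k}$. For fixed $k$ and $\eps\to0$, the logarithmic factor may be removable, although by Theorem 2(b) the resulting constant would be at least exponential in $k$. Second, the examples in Theorem 2 are at level zero, and a smaller dependence on $k$ at high levels is not excluded. Third, the application above takes the accuracy of $\hat c$ as given. Since $\pk{k}$ is not continuous in the supremum norm for $k\ge2$, establishing that accuracy for a bootstrap critical value requires a separate argument.

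\end{document}
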